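# What the recurrence times of a Markov chain reveal

Claude

*Autonomous unpublished manuscript*

*Abstract.* We ask whether the order of a Markov chain can be estimated from the Ornstein–Weiss recurrence times of one sample path, without seeing any of its letters. For chains with positive transition probabilities the answer is yes on two letters and no on three or more. On two letters the recurrence times even determine the whole path, up to exchanging the letters, and the fair coin is the only exception. For general chains we identify the tail field of the recurrence times, decide when it distinguishes two chains, and compute the entropy of the path given its recurrence times.

## 1 Introduction

Let $A$ be a finite alphabet and write $x_i^j$ for the word $x_i\ldots x_j$. By a *chain* we mean a stationary, ergodic, $A$-valued Markov process $X$ of finite order and positive entropy. Its law is $\mathbf P$ and its sample path is $x=x_1^\infty$. A chain is *positive* if every word has positive probability. The recurrence times of $x$, and their inverse function, are
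$$
R_k=\min\{r\ge k:\ x_{r+1}^{r+k}=x_1^k\},\qquad \ell(n)=\max\{k:\ R_k\le n\}.
$$

Peres and Shields [19] estimate the order by comparing empirical conditional entropies with $(\log n)/\ell(n)$. There the recurrence times supply one number, the entropy, and block counts do the rest. We ask whether the block counts are needed. Call an estimator *recurrence-based* if at time $n$ it uses only $\ell(1),\ldots,\ell(n)$, or equivalently $R_1,\ldots,R_{\ell(n)}$. It is *consistent* for a chain if it equals the order eventually a.s.

**Theorem 1.**

(a) *If $|A|=2$, there is a recurrence-based order estimator that is consistent for all positive chains. There is also a recurrence-based procedure which, for every positive binary chain except the fair coin, outputs words whose lengths tend to infinity and which are eventually a.s. initial segments of $x$ or of its complement.*

(b) *No recurrence-based order estimator is consistent for all positive chains if $|A|\ge3$, or for all chains if $|A|=2$. For every $A$, there is one that is consistent for all chains whose transition probabilities are positive and distinct.*

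Our second result says exactly what the large recurrence times reveal about an arbitrary chain. Let $M\ge1$ be an upper bound for the orders of the chains under discussion. (The estimators do not use $M$.) The *state* at time $j\ge M$ is $s_j=x_{j-M+1}^j$. The words that can follow a state $s$ form a rooted tree, each edge of which carries a letter and a transition probability. Erase the letters. The isomorphism class of the remaining weighted tree is the *type* $\theta(s)$. For $j>M$, the *label* of the $j$-th letter is
$$
Y_j=(g_j,\theta(s_j)),\qquad\text{where } g_j=\mathbf P(x_j\mid s_{j-1}).
$$
Its *multiplicity* $m_j$ is the number of letters that have this label when read from $s_{j-1}$.

States $s,s'$ of the same type, possibly belonging to different chains, generate label sequences with the same law. We can therefore run the two chains from $s$ and $s'$ with a common label sequence, and independently given that sequence. The result is a finite Markov chain, the *pair chain*. Let $\langle s,s'\rangle$ be the reciprocal of its mean return time to $(s,s')$, which is $0$ if that pair is transient. Write $s\approx s'$ if
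$$
\theta(s)=\theta(s')\quad\text{and}\quad\langle s,s\rangle+\langle s',s'\rangle=2\langle s,s'\rangle .
$$
Two words of the same length $n\ge M$ are *matched* if their initial states are related by $\approx$ and their labels $Y_{M+1}^n$ agree. Put $R_k^\infty=(R_k,R_{k+1},\ldots)$ and $\mathcal T=\bigcap_k\sigma(R_k^\infty)$.

**Theorem 2.** *Condition two chains to begin with words $v$ and $v'$, respectively, of positive probability and of the same length $n\ge M$. If the words are matched, the total variation distance between the two laws of $R_k^\infty$ tends to $0$ exponentially fast in $k$. Otherwise the two laws are mutually singular on $\mathcal T$.*

*For each chain, $\mathcal T$ is generated, up to null sets, by the $\approx$-class of $s_M$ and the labels $Y_{M+1},Y_{M+2},\ldots$*

Thus $\mathcal T$ is trivial for a fair coin, while for any biased coin it determines every toss. The early recurrence times add little information.

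**Theorem 3.** *For every chain,*
$$
H(X_1^n\mid R_1,R_2,\ldots)=n\,\mathbf E\log m_{M+1}+O(\log^2n).
$$

Section 2 proves Theorem 1, and Section 3 proves Theorems 2 and 3. Examples and earlier work are discussed in Section 4. The main ideas are as follows.

*Sketch of proof of Theorem 1.* The event $R_{k+1}=R_k$ has conditional probability $g_{k+1}$, apart from a negligible exception. This looks like a single noisy bit about position $k+1$. But each recurrence time also locates a copy of the beginning of the path, and each position in the copy has a noisy bit of its own. Every position is therefore sampled infinitely often, and every $g_j$ can be found. On two letters this leads to a sequence of bits from which a finite rule recovers $x$. Only the correct rule and its complement are compatible with the observed recurrences.

*Sketch of proof of Theorems 2 and 3.* Iterating the sampling argument recovers the trees one level at a time. Conversely, given the labels, the waiting time for a long word depends on little except the labels of that word and the conditional probabilities of being at its initial state. The relation $\approx$ says that these probabilities agree asymptotically. Two chains can then be coupled, one waiting time after another, with summable errors.

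## 2 The resampling method.

Constants $C<\infty$ and $\rho<1$ depend only on the chains and on $M$, and may change from line to line. Under $\mathbf P_a$ the chain starts at time $0$ from the state $a$, and its states are written $S_0,S_1,\ldots$

The states of positive probability form an irreducible Markov chain. Since the entropy is positive, every cycle contains a transition of probability less than $1$. Hence, for every word $w$ and every $r\ge1$,
$$
\mathbf P_a(w)\le C\rho^{|w|},\qquad \mathbf P(x_{r+1}^{r+k}=x_1^k)\le C\rho^k. \tag{1}
$$
The second bound follows from the first because, given $x_1^{\max(r,M)}$, the event prescribes at least $k-M$ further letters. In particular $R_k>k$ eventually a.s.

Let $r_1<r_2<\cdots$ be the distinct values of the sequence $(R_k)$, and put
$$
\sigma_{ij}=R_{r_i+j}+r_i+j .
$$

**Lemma 1.** *Fix $j\ge M$. For $i>j$ the state at time $\sigma_{ij}$ is $s_j$. Given $x_1^{j+1}$, the letters $x_{\sigma_{ij}+1}$, $i>j$, are i.i.d. with law $\mathbf P(\cdot\mid s_j)$. If $i>j$, $k=r_i+j$ and $R_k>k$, then*
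$$
x_{\sigma_{ij}+1}=x_{j+1}\iff R_{k+1}=R_k .
$$

*Proof.* Since $r_i$ is the recurrence time of a block of length at least $i$, we have $x_{r_i+1}^{r_i+i}=x_1^i$. For $k=r_i+j$ this gives $s_k=s_j$ and $x_{k+1}=x_{j+1}$. A copy of $x_1^k$ ends at time $\sigma_{ij}=R_k+k$, and the first and last assertions follow.

The event $r_i=r$ is determined by $x_1^{2r}$, and $\sigma_{ij}\ge2r_i$. Thus the $\sigma_{ij}$ are stopping times. They exceed $j$ and increase strictly with $i$, so the strong Markov property gives the remaining assertion. ∎

Consider a procedure that computes from $R_1^K$ an integer $n$ and a partition of $\{1,\ldots,n\}$. We say that it *learns* a sequence $(V_j)_{j>M}$ if, a.s., $n\to\infty$ as $K\to\infty$ and the partition eventually agrees on $(M,n]$ with the partition by values of $V_j$. For a function $f$ of binary $(M+1)$-blocks, define the set-valued function
$$
f^+(x_{j-M}^j)=\{f(s_j0),\,f(s_j1)\}.
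$$

**Proposition 1.** *One procedure learns $(g_j)$ for all chains. For positive binary chains, a procedure that learns $(f(x_{j-M}^j))$ can be converted, without knowledge of the chain, into one that learns $(f^+(x_{j-M}^j))$.*

*Proof.* By Lemma 1, Hoeffding's inequality and Borel–Cantelli, the following holds a.s. for all large $n$. For every $j\in[M,n]$, each letter frequency in the sample $x_{\sigma_{ij}+1}$, $n<i\le2n$, is within $n^{-1/4}$ of its probability.

For $0\le j<n$, let $\hat g_{j+1}$ be the fraction of $i\in(n,2n]$ with $R_{r_i+j+1}=R_{r_i+j}$. Use the largest $n$ for which these fractions can be computed from $R_1^K$. Join $j$ to $j'$ when $|\hat g_j-\hat g_{j'}|\le2n^{-1/4}$, and take connected components. The $g_j$ take finitely many values, and only the first $M$ estimates can be inaccurate when $n$ is large. So this procedure learns $(g_j)$.

For the second assertion, use the largest $n\le K$ such that all the times $\sigma_{ij}+1$, $1\le j\le n<i\le2n$, can be computed and lie in the range of the given partition. Classify $j$ by the set of classes that its $n$ times meet. Eventually both letters occur in every sample with $j\ge M$, so this set identifies $f^+(x_{j-M}^j)$ for $M<j\le n$. ∎

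We also need some facts about waiting times. Fix a state $s$ and a word $w$ of length $L\ge1$ with $p=\mathbf P_s(w)>0$. Let $O_t$ be the event that $S_t=s$ and the next $L$ letters spell $w$. Put
$$
T=\min\{t\ge0:\ O_t\text{ occurs}\},\qquad \beta=\sum_{r=1}^{2L}\mathbf P_s(O_r\mid O_0).
$$
For $k>M$, write $p_k,\beta_k$ for the values obtained with $s=s_M$ and $w=x_{M+1}^k$. Given $x_1^{k+M}$, the variable $R_k-k$ is the corresponding waiting time $T$ for the chain restarted at time $k+M$.

**Lemma 2.**

(a) $\mathbf E_aT\le CL/p$.

(b) *If $Np\le\delta$ and each $\eta_t\in[-1,1]$ is determined by the path up to time $t$, then*
$$
\Bigl|\mathbf E_a[\eta_T;\,T<N]-p\sum_{t<N}\mathbf E_a[\eta_t;\,S_t=s]\Bigr|\le\delta(\delta+\beta).
$$

(c) *$p_k\le C\rho^k$ and $\mathbf E\beta_k\le C\rho^k$. In particular $\beta_k\to0$ a.s.*

*Proof.* From any state, the chain goes to $s$ by a shortest route and then reads $w$ with probability at least $p/C$. This gives (a).

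In (b), the variables $\eta_T1_{\{T<N\}}$ and $\sum_{t<N}\eta_t1_{O_t}$ differ by at most the number of pairs $t<t'<N$ for which $O_t\cap O_{t'}$ occurs. The expected number of such pairs is at most $Np(\beta+Np)$.

For (c), the average of $\mathbf P_s(O_r\mid O_0)$ over $w$ is at most the probability that letters $r+1,\ldots,r+L$ repeat letters $1,\ldots,L$. Bound this as in (1) and sum over $r\le2L$. ∎

Now let $A=\{0,1\}$, with addition modulo $2$. A *key of length $m\ge1$* consists of a word $v\in A^m$ and a map $\psi:A^m\to A$. It decodes a binary sequence $z$ into the sequence $\hat x$ defined by
$$
\hat x_1^m=v,\qquad \hat x_j=z_j+\psi(\hat x_{j-m}^{j-1})\quad(j>m).
$$

**Lemma 3.** *Let $X$ be a positive binary chain, let $\phi:A^M\to A$, and put $z_j=x_j+\phi(s_{j-1})$ for $j>M$. Let $\hat x$ be the decoding of $z$ by a fixed key of length $M$. Almost surely, if*
$$
\hat x_{R_k+1}^{R_k+k}=\hat x_1^k \tag{2}
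$$
*for all $k$, where $R_k$ is the recurrence time of $x$, then $\hat x$ is $x$ or its complement.*

*Proof.* Fix $s$, let $E$ be the event that $s_M=s$ and (2) holds for all $k$, and suppose $\mathbf P(E)>0$. Put $\hat s_j=\hat x_{j-M+1}^j$. Then $(s_j,\hat s_j)$ is a finite Markov chain, which on $E$ visits $(s,v)$ infinitely often. So $(s,v)$ lies in a recurrent class $\mathcal C$.

Suppose that $\mathcal C$ contains a pair $(s,b)$ with $b\ne v$, of stationary mass $\kappa>0$. Condition on $x_1^{k+M}$ and apply Lemma 2(b), with $\delta=\kappa/2$, $N=\lfloor\delta/p_k\rfloor$, and $\eta_t$ the indicator that the second coordinate is $b$. By Lemma 2(c), a.s. on $\{s_M=s\}$,
$$
\liminf_k\mathbf P(\hat s_{R_k+M}=b\mid x_1^{k+M})\ge\kappa\delta-\delta^2>0 .
$$
But (2) forces $\hat s_{R_k+M}=v$ for $k\ge M$, and $\mathbf P(E\mid x_1^{k+M})\to1$ a.s. on $E$. This is a contradiction. Hence $a=s$ implies $b=v$ for $(a,b)\in\mathcal C$.

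From any pair in $\mathcal C$, every $z$-word of length $M$ has positive probability. Exactly one of these words brings the first coordinate to $s$, and exactly one brings the second to $v$. By the preceding paragraph they are the same word. Every pair in $\mathcal C$ is reached in $M$ steps from some pair in $\mathcal C$, so
$$
a=s\iff b=v\qquad\text{for }(a,b)\in\mathcal C. \tag{3}
$$

Write $s=c_1\ldots c_M$ and $v=d_1\ldots d_M$. Replacing the key by one that produces the complement of $\hat x$, if necessary, we may assume $c_1=d_1$. Put $c_0=d_0=1+c_1$.

For $(a,b)\in\mathcal C$, let $\lambda$ be the length of the longest suffix of $a$ that is a prefix of $s$. Then $M-\lambda$ is the least number of steps from $a$ to $s$. By (3) it is also the least number of steps from $b$ to $v$. So $\lambda$ is also the length of the longest suffix of $b$ that is a prefix of $v$. In particular, $a$ ends in $c_\lambda$ and $b$ ends in $d_\lambda$.

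Assume $c_1^i=d_1^i$, where $1\le i<M$. Reading $M$ copies of $c_0$ and then $c_1^i$ in the first coordinate leads to a pair with $\lambda=i$. Next read $1+c_{i+1}$. The new value of $\lambda$ is at most $i$, so the second coordinate must have read $1+d_{i+1}$. For this new value we have $c_\lambda=d_\lambda$, so the two letters just read are equal. Thus $c_{i+1}=d_{i+1}$.

By induction $s=v$. The two coordinates of every pair in $\mathcal C$ therefore end in the same letter, and $\hat x=x$ on $E$. ∎

We now have what is needed for the first theorem.

*Proof of Theorem 1(a).* Take $K=\ell(n)$, which tends to infinity. Let $f_0(x_{j-M}^j)=g_j$ and $f_{d+1}=f_d^+$. The function $f_d$ depends only on the last $M+1-d$ letters, so there is a least $d_*\le M+1$ for which $f_{d_*}$ is constant.

Proposition 1 supplies a procedure for each $d$, with output a partition of some interval $\{1,\ldots,n_d\}$. Select the first $d\le K$ for which $(n_d/2,n_d]$ meets only one class. By the ergodic theorem this selects $d_*$ eventually a.s. If $d_*=0$, the chain is the fair coin, and we announce order $0$.

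Otherwise $f_{d_*-1}$ is nonconstant, while the set $\{f_{d_*-1}(s0),f_{d_*-1}(s1)\}$ does not depend on $s$. So $f_{d_*-1}$ takes exactly two values, and at every state the two letters give different values. Naming these values $0$ and $1$, we have
$$
z_j:=f_{d_*-1}(x_{j-M}^j)=x_j+\phi(s_{j-1})
$$
for some $\phi$. Put $N=n_{d_*-1}$, and let $\hat z_1^N$ be the indicator of the class containing $N$. Eventually $\hat z$ agrees on $(M,N]$ with $z$ or with its complement.

Choose a shortest key whose decoding of $\hat z_1^N$ satisfies (2) for all $k\le K$ with $R_k+k\le N$, and output that decoding. Eventually one of the keys $(s_M,\phi)$ and $(s_M,1+\phi)$ passes this test, so the chosen key has length at most $M$. The output is then an initial segment of the decoding of the true $z$ by a key of length exactly $M$. Indeed, the first $M$ letters can be absorbed into $v$, and a complementation of $z$ into $\psi$.

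There are finitely many keys of length $M$. By Lemma 3, a.s. each of them either produces $x$ or its complement, or fails the test for all large $K$. This proves the reconstruction statement. The complement of $X$ is a chain of the same order as $X$. So applying any consistent order estimator [6, 19] to the output gives the order eventually a.s. ∎

*Proof of Theorem 1(b).* Suppose $A\supseteq\{0,1,2\}$, and let $X$ be i.i.d. with distinct positive letter probabilities. Form $X'$ by exchanging $1$ and $2$ whenever the preceding letter is $0$. Then $X'$ is a positive chain of order $1$. The zeros stay in place, and a block beginning with $0$ determines its image and is determined by it. So on $\{x_1=0\}$ the two paths have identical recurrence times, and no estimator can be consistent for both chains.

On two letters, let $X$ and $X'$ be the stationary processes obtained by concatenating independent fair choices from
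$$
\{110,\ 110000\}\qquad\text{and}\qquad\{110,\ 110010\},
$$
respectively. They are chains of orders $4$ and $3$. Condition both to start at the beginning of a codeword, and use the same choices for both. Then $R_1=1$ for both paths. In both, $11$ occurs only at the beginning of a codeword, and two codeword sequences first differ at the fourth position of the first unequal choice. So all the recurrence times agree.

Finally, suppose a chain of order $m$ has positive, distinct transition probabilities. The partition that learns $(g_j)$ eventually has exactly $|A|^{m+1}$ classes meeting the second half of its range. This number determines $m$. ∎

**Remark 1.** These estimators settle what can be identified, but they are not practical. Learning the first $n$ probabilities already uses $R_k$ with $k$ exponential in $n$, and hence a doubly exponential length of path.

## 3 The coupling method.

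We return to arbitrary chains. The first step is to recover the labels.

**Proposition 2.** *There are $\mathcal T$-measurable functions, defined without reference to the chain, that a.s. equal $g_{j+1}$ and $\theta(s_j)$ for all $j\ge M$.*

*Proof.* By Lemma 1,
$$
g_{j+1}=\lim_{N\to\infty}\frac1N\,\#\{i\le N:\ R_{r_i+j+1}=R_{r_i+j}\}\quad\text{a.s.}
$$
Changing finitely many recurrence times does not affect this limit.

Let $\theta_d(s)$ be the isomorphism class of the weighted tree of $s$ cut off at depth $d$. Then $\theta_0$ is constant. Suppose $\theta_d(s_j)$ has been expressed as a tail function for every $j\ge M$. Consider the limiting frequencies, as $i\to\infty$, of the pairs
$$
\bigl(g_{\sigma_{ij}+1},\ \theta_d(s_{\sigma_{ij}+1})\bigr).
$$
These frequencies are tail functions. By Lemma 1, a pair $(g,\vartheta)$ has frequency $mg$, where $m$ is the number of edges at the root of the tree of $s_j$ that have weight $g$ and lead to a depth-$d$ subtree $\vartheta$. This determines $\theta_{d+1}(s_j)$. A locally finite rooted weighted tree is determined up to isomorphism by its truncations. ∎

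### 3.1 The pair chain.

Under $\mathbf P_a$, write $Y=(Y_1,Y_2,\ldots)$ for the labels. Given the past, the law of the next label depends only on the current type, and letters with the same label are equally likely. Consequently, given all of $Y$, the letters are chosen successively, each uniformly among those with the prescribed label. Put
$$
u_n(a,s)=\mathbf P_a(S_n=s\mid Y).
$$
This is a function of $Y_1^n$. Primes will refer to a second chain. The $n$-step transition probability of the pair chain from $(a,a')$ to $(s,s')$ is $\mathbf E[u_n(a,s)u_n'(a',s')]$.

**Lemma 4.** *If $b$ can be reached from $a$ along the label word $y$ of length $t$, then*
$$
\mathbf E_a\bigl[\,|u_{t+n}(a,s)-u_n(b,s)|\ \big|\ Y_1^t=y\bigr]\le C\rho^n,
$$
*where $u_n(b,s)$ is evaluated at $Y_{t+1}^{t+n}$.*

*Proof.* On $\{Y_1^t=y\}$, the quantity $u_{t+n}(a,s)$ is an average of the $u_n(\tilde b,s)$ over states $\tilde b$ that can be reached from $a$ along $y$. Each pair $(b,\tilde b)$ is accessible from $(a,a)$ in the pair chain of $X$ with itself.

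The $n$-step return probability of $(a,a)$ is $\mathbf E\,u_n(a,a)^2\ge\mathbf P_a(S_n=a)^2$, which does not tend to $0$. So $(a,a)$ is recurrent. Started from $(b,\tilde b)$, the two coordinates therefore meet by time $n$, except with probability at most $C\rho^n$. Let them move together after they meet. This coupling shows that the laws of $(Y_1^n,S_n)$ under $\mathbf P_b$ and $\mathbf P_{\tilde b}$ are within $C\rho^n$ in total variation. Hence $\mathbf E|u_n(b,s)-u_n(\tilde b,s)|\le C\rho^n$. ∎

Fix states $s,s'$ of the same type. For any pair $a,a'$ of equal type, put
$$
D_n(a,a')=\mathbf E\,|u_n(a,s)-u_n'(a',s')| .
$$

**Lemma 5.** *If $s\approx s'$, then $D_n(a,a')\le C\rho^n$ for every pair accessible from $(s,s')$. If $s\not\approx s'$, there is $\kappa>0$ such that every pair satisfies*
$$
\liminf_{N\to\infty}\frac1N\sum_{n<N}D_n(a,a')\ge\kappa .
$$

*Proof.* Let $V_n=\mathbf E(u_n(a,s)-u_n'(a',s'))^2$, so that $V_n\le D_n\le\sqrt{V_n}$. Expanding the square expresses $V_n$ through $n$-step transition probabilities of three finite pair chains. Thus $V_n$ is a nonnegative periodic sequence plus $O(\rho^n)$. Call $(a,a')$ *close* if the periodic part vanishes. For a close pair $D_n\le C\rho^n$, and for any other pair the averages of $D_n$ have positive lower limit.

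For $(a,a')=(s,s')$, the averages of $V_n$ tend to $\langle s,s\rangle-2\langle s,s'\rangle+\langle s',s'\rangle$. So $(s,s')$ is close exactly when $s\approx s'$.

Suppose $(b,b')$ is reached from a close pair $(a,a')$ along a label word $y$ of length $t$. By Lemma 4,
$$
D_n(b,b')\le \frac{D_{t+n}(a,a')}{\mathbf P_a(Y_1^t=y)}+C\rho^n\to0,
$$
so $(b,b')$ is close. This proves the first assertion.

Finally, if some pair $(a,a')$ is close, then
$$
\mathbf E[u_n(a,s)u_n'(a',s')]\ge\mathbf P_a(S_n=s)^2-D_n(a,a')>0
$$
for some $n$. Then $(s,s')$ is accessible from $(a,a')$, and so is close. Hence no pair is close when $s\not\approx s'$. There are finitely many pairs, and the second assertion follows. ∎

### 3.2 Coupling the recurrence times.

We use the notation of Lemma 2. Let $q$ be the reciprocal of the product of the multiplicities along $w$. Let $I_t$ be the indicator that $\theta(S_t)=\theta(s)$ and that $Y_{t+1}^{t+L}$ is the label word of $w$. Then
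$$
\mathbf P_a(O_t\mid Y)=qI_t\,u_t(a,s),\qquad \mathbf E_a[qI_t\mid S_0,\ldots,S_t]\le p. \tag{4}
$$
The quantities $p,q,I_t$ depend on $s$ and $w$ only through the type of $s$ and the labels of $w$. Put
$$
\gamma=\beta+\sum_{r=1}^{2L}\mathbf E_s[qI_r\mid O_0],
$$
and let $\gamma_k$ be its value for $s=s_M$ and $w=x_{M+1}^k$. Then
$$
\mathbf E\gamma_k\le C\rho^k. \tag{5}
$$
To see this, note that the average of the $r$-th summand over $w$ is
$$
\mathbf E_s\bigl[q(Y_1^L);\ \theta(S_r)=\theta(s),\ Y_{r+1}^{r+L}=Y_1^L\bigr].
$$
Given $Y_1^r$, the event prescribes a single value $y$ for both label words. The conditional expectation is therefore at most $q(y)\mathbf P_s(Y_1^L=y)$. This is the probability of one word with labels $y$, so (1) and Lemma 2(c) give (5).

**Lemma 6.** *Let $s\approx s'$, and let $(a,a')$ be accessible from $(s,s')$. Suppose $w$ and $w'$, read from $s$ and $s'$, have the same label word, of length $L$. Then the law of $(T,Y_1^T)$ under $\mathbf P_a$ and the law of $(T',Y_1^{T'})$ under $\mathbf P'_{a'}$ are within $\gamma+\gamma'+C\rho^L$ in total variation.*

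*Proof.* Run the pair chain from $(a,a')$, and put $h_t=\mathbf P(O_t\mid Y)$. Let $\widetilde T$ be a time, possibly infinite, whose hazard at $t$ given $Y$ is $h_t$. Coupling hazards with common uniform variables bounds the distance between the laws of $(T',Y)$ and $(\widetilde T,Y)$ by
$$
\sum_{t\ge0}\mathbf E\,\bigl|\mathbf P(\{T'\ge t\}\cap O_t'\mid Y)-h_t\,\mathbf P(T'\ge t\mid Y)\bigr|. \tag{6}
$$
The terms with $t<2L$ contribute at most $4Lp$.

For $t\ge2L$, replace $\{T'\ge t\}$ in both places by $B_t=\{T'\ge t-2L\}$, which is determined by the primed path up to time $t-L$. Since $h_t\le qI_t$, the total cost of this replacement is at most
$$
\sum_{r=1}^{2L}\mathbf E\bigl[1_{O'_{T'+r}}+qI_{T'+r}\bigr]=\gamma',
$$
where we used the strong Markov property at $T'+L$.

The two paths are independent given $Y$, so the remaining difference is
$$
\mathbf P(B_t\cap O_t'\mid Y)-\mathbf P(B_t\cap O_t\mid Y)
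=qI_t\,\mathbf E\bigl[1_{B_t}\bigl(u_L'(S'_{t-L},s')-u_L(S_{t-L},s)\bigr)\,\big|\,Y\bigr].
$$
Here $u_L$ and $u_L'$ are evaluated at $Y_{t-L+1}^t$. Take absolute values inside and integrate, conditioning first at time $t$ and then at time $t-L$. By (4) and Lemma 5 the result is at most
$$
p\,\mathbf E[1_{B_t}D_L(S_{t-L},S'_{t-L})]\le C\rho^Lp\,\mathbf P(B_t).
$$
Since $\sum_{t\ge2L}\mathbf P(B_t)=1+\mathbf ET'\le CL/p$, the sum (6) is at most $\gamma'+C\rho^L$, after increasing $\rho$.

The same argument, with a second copy of $(X,s,a,w)$ in place of $(X',s',a',w')$, puts the law of $(T,Y)$ within $\gamma+C\rho^L$ of that of $(\widetilde T,Y)$. The triangle inequality completes the proof. ∎

**Proposition 3.** *Let $M<k\le n-M$. There are nonnegative functions $\varepsilon,\varepsilon'$ of words of length $n$, with*
$$
\mathbf E\,\varepsilon(X_1^n)+\mathbf E'\varepsilon'(X_1'^{\,n})\le Cn\rho^k,
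$$
*such that for matched words $v,v'$ of length $n$, the two conditional laws of $R_k^\infty$ are within $\varepsilon(v)+\varepsilon'(v')$ in total variation.*

*Proof.* We first modify the recurrence times so that each search starts afresh. Let $\widetilde R_k$ be the least $r\ge n-M$ with $x_{r+1}^{r+k}=x_1^k$. For $j\ge k$ put $t_j=\widetilde R_j+j$. If $x_{t_j+1}=x_{j+1}$, let $\widetilde R_{j+1}=\widetilde R_j$. Otherwise let $\widetilde R_{j+1}$ be the least $r\ge t_j+1-M$ with $x_{r+1}^{r+j+1}=x_1^{j+1}$. Each search is a waiting time of the form $T$, begun at time $n$ or at a time $t_j+1$.

By induction, $\widetilde R_j=R_j$ for all $j\ge k$ outside the event $F$ that one of the following happens:

- $R_k<n-M$;
- $R_j=j$ for some $j\ge k$;
- $x_{r+1}^{r+j}=x_1^j$ for some $j\ge k$ and some $r\in(R_j,R_j+j]$.

By the strong Markov property at $R_j+j$, the path shifted by $R_j$ has law $\mathbf P$. Hence (1) gives $\mathbf P(F)\le Cn\rho^k$.

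Now extend $v$ and $v'$ in stages, keeping their labels and their modified recurrence times equal. While the labels agree, the current pair of states is accessible from the initial pair.

At time $t_j$ the states are $s_j$ and $s_j'$. The letters $x_{j+1}$ and $x'_{j+1}$ have already been generated and have the same label. There is thus a label-preserving bijection between the letters available at the two states that sends $x_{j+1}$ to $x'_{j+1}$. Use it to couple the next letters. Then either both copies extend or both end.

At a search for the opening block of length $j$, take a maximal coupling of the two laws in Lemma 6. Then fill in each path, through the end of the occurrence, from its conditional law. This stage fails with conditional probability at most $\gamma_j+\gamma_j'+C\rho^j$. If it succeeds, the labels agree through the end of the occurrence. After a failure, continue the paths independently.

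Each path has the correct law by the strong Markov property, and there is at most one search for each $j$. We may therefore take
$$
\varepsilon(v)=\mathbf P(F\mid X_1^n=v)+\sum_{j\ge k}\bigl(\mathbf E[\gamma_j\mid X_1^n=v]+C\rho^j\bigr),
$$
and define $\varepsilon'$ likewise. The bound on the means follows from (5). ∎

### 3.3 The tail field.

It remains to separate initial states that have the same type but are not related by $\approx$.

**Proposition 4.** *If $\theta(s)=\theta(s')$ and $s\not\approx s'$, the laws of the recurrence times given $s_M=s$ and given $s'_M=s'$ are mutually singular on $\mathcal T$.*

*Proof.* The labels have the same law in both cases. Define the following functions of the labels:
$$
U_t=\mathbf P(s_t=s\mid s_M=s,\,Y_{M+1}^t),\qquad U_t'=\mathbf P'(s'_t=s'\mid s'_M=s',\,Y_{M+1}^t),
$$
and $\eta_t=\operatorname{sgn}(U_t-U_t')$. Note that $p_k=g_{M+1}\cdots g_k$ is also a function of the labels.

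Take $\kappa$ from Lemma 5 and fix $0<\delta<\kappa/2$. Let $N_k=\lfloor\delta/p_k\rfloor$ and $J_k=[k+M,\,k+M+N_k)$. Put
$$
\zeta_k=\eta_{R_k+M}\,1_{\{R_k+M\in J_k\}},\qquad
\alpha_k=p_k\sum_{t\in J_k}\mathbf E[\eta_tU_t\mid Y_{M+1}^{k+M}],
$$
and define $\alpha_k'$ with $U'$ in place of $U$. The expectations refer to the common law of the labels.

Under the first chain, Lemma 2(b) and Lemma 4 give
$$
\bigl|\mathbf E[\zeta_k\mid x_1^{k+M}]-\alpha_k\bigr|\le\delta(\delta+\beta_k)+Cp_k=\delta^2+o(1)\quad\text{a.s.}
$$
Under the second chain the same holds with $\alpha_k'$. Also, let $a,a'$ be states reachable from $s,s'$ along $Y_{M+1}^{k+M}$. By Lemmas 4 and 5,
$$
\alpha_k-\alpha_k'\ \ge\ p_k\Bigl(\sum_{t<N_k}D_t(a,a')-C\Bigr)\ \ge\ \kappa\delta-o(1).
$$

For each $k$, the number $N_k$ has a deterministic upper bound. We can therefore choose deterministic $k_1<k_2<\cdots$ such that $\zeta_{k_i}$ is determined by the first $k_{i+1}$ letters under either chain. Set
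$$
Z=\liminf_{N\to\infty}\frac1N\sum_{i\le N}(\zeta_{k_i}-\alpha'_{k_i}).
$$
By the strong law for bounded martingale differences, $Z\ge\kappa\delta-\delta^2>\delta^2$ a.s. under the first chain, while $Z\le\delta^2$ a.s. under the second. Substituting the labels supplied by Proposition 2 makes $Z$ a $\mathcal T$-measurable function. ∎

*Proof of Theorem 2.* If $v$ and $v'$ are not matched, singularity follows from Proposition 2 or Proposition 4.

Suppose they are matched. For large $k$, extend them by the pair chain to words of length $k+M$, which are again matched. Averaging Proposition 3 over these extensions bounds the distance between the laws of $R_k^\infty$ by
$$
C(k+M)\rho^k\Bigl(\frac1{\mathbf P(v)}+\frac1{\mathbf P'(v')}\Bigr).
$$
This proves the dichotomy.

In particular, $s\approx s'$ exactly when the corresponding conditional laws agree on $\mathcal T$, so $\approx$ is an equivalence relation. For a single chain, its finitely many classes give mutually singular laws on $\mathcal T$. Thus the class of $s_M$ is $\mathcal T$-measurable up to null sets, and so are the labels.

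Conversely, let $E\in\mathcal T$. By the dichotomy, $\mathbf P(E\mid x_1^n)$ depends only on the class of $s_M$ and on $Y_{M+1}^n$. It converges a.s. to $1_E$, which completes the proof. ∎

### 3.4 The entropy formula.

*Proof of Theorem 3.* Let $W=(s_M,Y_{M+1}^n)$. Given $W$, the word $X_1^n$ is uniform on a set of $m_{M+1}\cdots m_n$ words. Hence
$$
H(X_1^n\mid W)=(n-M)\,\mathbf E\log m_{M+1}.
$$
By Proposition 2, $H(X_1^n\mid R_1^\infty)\le H(X_1^n\mid W)+M\log|A|$.

For the lower bound, apply Proposition 3 to two copies of $X$, with $k$ a sufficiently large multiple of $\log n$. Words with the same value of $W$ are matched. So the joint law of $(X_1^n,R_k^\infty)$ is within $1/n$ of the law obtained by making them conditionally independent given $W$. Equivalently, the conditional laws of $X_1^n$ given $(W,R_k^\infty)$ and given $W$ are at mean distance at most $1/n$.

By Fano's inequality, two laws on $A^n$ at distance $d$ have entropies within $dn\log|A|+\log2$. Therefore
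$$
H(X_1^n\mid R_1^\infty)\ \ge\ H(X_1^n\mid W,R_k^\infty)-\sum_{j<k}H(R_j)\ \ge\ H(X_1^n\mid W)-O(1)-\sum_{j<k}H(R_j).
$$
Lemma 2(a) gives $\mathbf ER_j\le Cj|A|^j$. Thus $H(R_j)\le1+\log\mathbf ER_j=O(j)$, and the last sum is $O(\log^2n)$. ∎

**Remark 2.** If all multiplicities equal $1$, then $s_M$ and the labels determine $x$, so the recurrence times leave at most $|A|^M$ candidates for the whole path. Otherwise they leave positive entropy per letter. There is no intermediate case.

## 4 Extensions and related work.

### 4.1 Independent letters and random walks.

For an i.i.d. process, take $M=1$. There is a single type, and $u_n(a,s)$, for $n\ge1$, is the indicator of $g_n=\mathbf P(s)$ divided by the number of letters of that probability. So two letters are related by $\approx$ exactly when they are equally likely. Thus $\mathcal T$ is generated by the numbers $\mathbf P(x_1),\mathbf P(x_2),\ldots$

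For simple random walk on a finite connected graph with at least three vertices, the types are the classes of colour refinement. For almost all graphs these classes are singletons [2]. In that case $\mathcal T$ determines the graph and the entire walk, up to isomorphism.

For a regular graph the labels are constant, and $u_n(s,s)$ is the ordinary return probability. So two regular graphs give the same law on $\mathcal T$ exactly when they have the same degree and the same number of vertices, and both or neither are bipartite.

**Remark 3.** Recurrence times are often defined with $r\ge1$ in place of $r\ge k$. By (1), the two versions of $R_k^\infty$ differ with exponentially small probability. Theorem 2 therefore holds for either definition.

### 4.2 Recurrence times and inverse problems.

Wyner and Ziv [20] and Ornstein and Weiss [17] showed that recurrence times determine entropy. Their fluctuations were studied by Kontoyiannis [12] and by Collet, Galves and Schmitt [5], and their large deviations by Cuneo and Raquépas [7], among others. That work concerns the size of $R_k$. The reconstruction here uses its exact value, as an index into the sequence $(R_k)$ itself. We know of no earlier work on recovering the order or the path from these times. The order estimators of [6, 15, 19] all use block counts.

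The closest inverse problem we know is that of Benjamini, Kozma, Lovász, Romik and Tardos [3]. They observe all returns of a random walk to one vertex and recover spectral information about the graph. Micali and Zhu [14] reconstruct Markov processes from independent anonymous experiments. More recently, Pemmasani [18] determined what the occupation law of a chain reveals, and Karimov and Ibragimova [10] recovered parameters of circle maps from laws of successive return times.

### 4.3 Sources of the methods.

Sampling the letter that follows a recurrence is a standard device in universal prediction [16], where that letter is observed directly.

Equality of types is a form of probabilistic bisimulation [13], and similar weighted quotients appear in the classification of one-sided Markov chains [1]. The pair chain is the usual relatively independent coupling over a factor. The gap argument in Lemma 6 is a conditional version of the argument used to prove exponential laws for hitting times [8].

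The difference between two and three letters reflects Hedlund's theorem [9] that the one-sided full shift on two letters has only two automorphisms. The three-letter recoding in Theorem 1(b) is, after reversing time, a standard marker automorphism [4, 9]. The combinatorial part of Lemma 3 is a rigidity statement of Hedlund's kind, proved with the prefix automaton of Knuth, Morris and Pratt [11].
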